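\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,mathpazo}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf Approximately Maximizing the Shapley Group Value\\ in Monotone Concave and Convex Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley group value of a set of players is the Shapley value they obtain once merged into one player. It was proposed as the objective of a decision maker who must choose $k$ out of $n$ players. We determine how well this choice can be made in monotone games that are concave or convex, when the game is accessed by evaluating coalitions. The objective is neither submodular nor supermodular. Nevertheless, a randomized algorithm attains a fraction $1-1/e-\eps$ of the optimum in time $(k/\eps)^{O(k)}\poly(n)$, while any constant above $1-1/e$ requires $n^{\Omega(k)}$ evaluations for large $k$ and $n\ge k^6$. For all $\rho\ge4$ and $n\ge2k$, attaining a fraction $1/\rho$ takes $2^{\Theta(k/\rho)}$ evaluations, up to polynomial factors. The best ratio in polynomial time is therefore $\Theta(1+k/\log n)$. As an application, both algorithms work for linear threshold and independent cascade networks, where they give a ratio sublinear in the number of nodes. For independent cascades, the constant $1-1/e$ is optimal under randomized Gap-ETH, and ratio $n^{1-\eps}$ is NP-hard under the Small Set Expansion Hypothesis.
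\end{abstract}

\section{Introduction}

The Shapley value (Shapley, 1953) is a standard way of ranking the players of a coalitional game, and it is often used to pick out key agents, for instance in the diffusion of information (Narayanam and Narahari, 2011; Chen and Teng, 2017). Good individuals need not make a good team, so values for groups have also been studied. Among them are the generalized values of Marichal, Kojadinovic and Fujimoto (2007) and the union Shapley value of K\k{e}pczy\'nski and Skibski (2025).

Flores, Molina and Tejada (2014) evaluate a group by merging it into a single player, as in Derks and Tijs (2000), and taking the Shapley value of that player. This \emph{Shapley group value} coincides with the generalized Shapley value of Marichal \emph{et al.} Its purpose is to be maximized by a decision maker who can coordinate $k$ of the $n$ players. Flores \emph{et al.} close their paper by leaving open how the maximization can be done.

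The closest work on this question is that of Becker, D'Angelo and Gilbert (2020), who treat diffusion games. They attain a fraction $(1-1/e)/k-\eps$ of the optimum in polynomial time, and they exclude a ratio $n^{o(1)}$ under the Gap Exponential Time Hypothesis (Gap-ETH). They ask for a ratio sublinear in $n$. To our knowledge, the only method known to guarantee a constant fraction has been to examine $n^{\Omega(k)}$ groups.

In this paper we treat all monotone games that are concave or convex, a class which contains those diffusion games. Our algorithms are randomized and access the game by evaluating coalitions. There are two main results.
\begin{enumerate}[$(i)$]
\item A fraction $1-1/e-\eps$ of the optimum can be attained in time $(k/\eps)^{O(k)}\poly(n)$, where the degree of the polynomial does not depend on $k$ (Theorem~\ref{th:main}). Every constant above $1-1/e$ requires $n^{\Omega(k)}$ evaluations, for large $k$ and $n\ge k^6$ (Theorem~\ref{th:lower1}).
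\item For every $\rho\ge4$, a fraction $1/\rho$ can be attained in time $2^{O(k/\rho)}\poly(n)$ (Theorem~\ref{th:trade}). If $n\ge2k$ and $k\ge40\rho$, then $2^{\Omega(k/\rho)}$ evaluations are necessary (Theorem~\ref{th:lower2}).
\end{enumerate}
Both lower bounds are unconditional. By $(i)$, a small group in a large population can be chosen with essentially the classical guarantee for submodular maximization. By $(ii)$, the best ratio in polynomial time is $\Theta(1+k/\log n)$ for $n\ge2k$, and the upper bound answers the question of Becker \emph{et al.}

Our starting point is that the Shapley group value is the sum of a submodular and a supermodular function. This alone gives no guarantee (see Bai and Bilmes, 2018). What helps is that the Shapley value averages over all arrival times, so that removing a small random fraction of the outsiders only rescales time. We exploit this through the random separation method of Cai, Chan and Chan (2006). In a sparse random set of candidates that contains an optimal group, that group hardly interacts with the other candidates, and its parts can be found by minimum cuts.

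Section~\ref{sec:not} states the problem. Section~\ref{sec:main} gives the decomposition and the guarantee $1-1/e$, and Section~\ref{sec:trade} studies weaker guarantees. In Section~\ref{sec:app} we apply the results to diffusion networks, and Section~\ref{sec:con} contains our conclusions. The two lower bounds are proved in the Appendix.

\section{Motivation and notation}\label{sec:not}

A \emph{game} on a set $N$ of $n$ players is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We write $i$ for $\{i\}$, and $v(S\mid X)=v(S\cup X)-v(X)$. The game is \emph{monotone} if $v(S)\le v(S')$ whenever $S\subseteq S'$. It is \emph{concave} if $v$ is submodular, that is, $v(S\cup S')+v(S\cap S')\le v(S)+v(S')$ for all $S,S'$. It is \emph{convex} if $v$ is supermodular, that is, the reverse inequality holds. In a monotone concave game, $v(S\mid X)$ is nonnegative, nondecreasing and subadditive in $S$, and nonincreasing in $X$, whether or not $S$ and $X$ are disjoint. We use these facts freely.

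The \emph{Shapley group value} of a group $C\subseteq N$ with $c$ members is
\[
\phi^g(C)=\phi^g(C;N,v)=\sum_{S\subseteq N\setminus C}\frac{|S|!\,(n-c-|S|)!}{(n-c+1)!}\,v(C\mid S).
\]
Give the players independent arrival times, uniform on $[0,1]$. Let $R_t$ be the set that has arrived by time $t$, and let $R$ be $R_t$ at an independent uniform time $t\in[0,1]$. The beta integral gives the analogue of Owen's (1972) diagonal formula,
\begin{equation}\label{eq:int}
\phi^g(C)=\E\,[v(R\cup C)-v(R\setminus C)].
\end{equation}
It also shows that $|R\cap S|$ is uniform on $\{0,\dots,|S|\}$ for every fixed $S$. By \eqref{eq:int}, $\phi^g$ is monotone whenever $v$ is.

\begin{definition}
Let $1\le k\le n$ and $\opt=\max\{\phi^g(C):|C|\le k\}$. An algorithm \emph{attains the fraction} $\alpha$, or \emph{has ratio} $1/\alpha$, on a class of games if for every game in the class it returns, with probability at least $2/3$, a group $C$ with $|C|\le k$ and $\phi^g(C)\ge\alpha\,\opt$.
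\end{definition}

Outside Section~\ref{sec:app}, the algorithm learns about $v$ only by evaluating coalitions of its choice. Evaluations, arithmetic operations and random draws have unit cost. We denote by $C^*$ a fixed optimal group.

Concave games arise when agents partly duplicate one another, as in diffusion, coverage and cost sharing. Convex games arise when they complement one another. Neither property passes to the group value.

\begin{example}
Let $n\ge3$, and let $v$ be the unanimity game of $N$, which is convex, or the concave game in which every nonempty coalition is worth $1$. In both cases $\phi^g(C)=1/(n-c+1)$ for $C\neq\emptyset$. The first member of a group adds $1/n$, the second adds $1/(n(n-1))$, and the $n$-th adds $1/2$.
\end{example}

The dual game $v^*(S)=v(N)-v(N\setminus S)$ has the same group value as $v$, by \eqref{eq:int} and because $N\setminus R$ is distributed as $R$. Duality exchanges monotone convex and monotone concave games. Hence \emph{in Sections~\ref{sec:main} and~\ref{sec:trade} we assume that $v$ is monotone and concave, and that $v(N)=1$}; the case $v(N)=0$ is trivial. The individual Shapley values add up to $1$, so $1/n\le\opt\le1$. By trying $O(\log n)$ powers of two and keeping the best result, we may also assume that we know a number $\omega$ with $\opt/2<\omega\le\opt$.

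We rely on three classical algorithms, all of which run in polynomial time.
\begin{enumerate}[($F1$)]
\item A submodular function can be minimized exactly (Schrijver, 2000).
\item For a monotone submodular function vanishing at $\emptyset$, $k$ greedy steps give at least $1-1/e$ times the maximum over sets of size at most $k$ (Nemhauser, Wolsey and Fisher, 1978).
\item The fraction $1-1/e$ can also be attained when the elements have positive integer sizes and the total size is bounded (Sviridenko, 2004).
\end{enumerate}

\section{Group selection: decomposition and optimal guarantee}\label{sec:main}

Merging helps a group in two ways. Members who would have arrived late are brought forward, and members who would have arrived early no longer pre-empt it. Accordingly, define
\[
A(C)=\E\,v(C\mid R),\qquad f(S)=\E\,v(R\cap S),\qquad B(C)=f(N)-f(N\setminus C).
\]
We also put $\beta_C(s,t)=\E\,v(R_s\cap C\mid R_t\setminus C)$, so that
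\[
\phi^g(C)=\int_0^1\beta_C(1,t)\,dt,\qquad B(C)=\int_0^1\beta_C(t,t)\,dt .
\]

\begin{proposition}\label{pr:dec}
In every monotone concave game:
\begin{enumerate}[$(i)$]
\item $\phi^g=A+B$. The functions $A$ and $f$ are monotone and submodular, and $B$ is monotone and supermodular.
\item $\beta_C(s,t)$ is concave in $s$, nonincreasing in $t$, and zero at $s=0$.
\item $B(C)\le\sum_{i\in C}A(i)$ for every $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
The identity in $(i)$ is \eqref{eq:int}, and the other claims in $(i)$ hold for each outcome of $R$. Clearly $\beta_C(0,t)=0$. Differentiation gives
\[
\partial_s\beta_C(s,t)=\sum_{i\in C}\E\,v\bigl(i\mid ((R_s\cap C)\setminus i)\cup(R_t\setminus C)\bigr),
\]
which is nonincreasing in both variables. This proves $(ii)$. For $s\le t$ the sum is at most $\sum_{i\in C}\E\,v(i\mid R_s\setminus i)$. Therefore
\[
B(C)=\int_0^1\!\!\int_0^t\partial_s\beta_C(s,t)\,ds\,dt\le\sum_{i\in C}\int_0^1(1-s)\,\E\,v(i\mid R_s\setminus i)\,ds=\sum_{i\in C}A(i).\qedhere
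\]
\end{proof}

\begin{remark}
Since $A$ is subadditive, it follows that $\phi^g(C)\le2\sum_{i\in C}\phi^g(i)$. In a monotone concave or convex game, a merger can at most double the total Shapley value of its members.
\end{remark}

\subsection*{Estimates}

Our algorithms use $v$ only through \emph{estimates}. Each function to be estimated is the expectation of a random function with values in $[0,1]$, and each value of the latter costs at most two evaluations of $v$. The estimate, marked with a hat, is an average of independent samples of the whole random function. It is therefore exactly monotone, submodular or supermodular whenever the samples are. We put $\hat B(C)=\hat f(N)-\hat f(N\setminus C)$ and $\hat\phi^g=\hat A+\hat B$.

By Hoeffding's (1963) inequality and a union bound, $O((n+\log(1/\gamma))/\xi^2)$ samples make an estimate accurate within $\xi$ on all $2^n$ sets, except with probability $\gamma$. We never compute more than $2^{O(n)}$ estimates. Hence $O(n/\xi^2)$ samples for each make all of them accurate, including $\hat B$ and $\hat\phi^g$, with probability $0.99$. The proofs assume this accuracy. Formally, they analyze a run in which inaccurate estimates are replaced by the exact functions, and that run agrees with the real one with probability at least $0.99$. Every algorithm returns, among the groups it generates, one with the largest $\hat\phi^g$.

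\subsection*{Separation}

Let $U\subseteq N$ be a set of candidates and $Y=N\setminus U$. For $S\subseteq U$ define
\[
g(S)=f(S\cup Y)-f(Y),\qquad \kappa(S)=g(S)+g(U\setminus S)-g(U).
\]
Then $B(S)=g(U)-g(U\setminus S)=g(S)-\kappa(S)$, and so
\begin{equation}\label{eq:cut}
\phi^g(S)=A(S)+g(S)-\kappa(S)\qquad\text{for all }S\subseteq U .
\end{equation}
The function $A+g$ is monotone and submodular. The function $\kappa$ measures the interaction between $S$ and the other candidates. Like the cut function of a graph, it is nonnegative, submodular and symmetric: $\kappa(S)=\kappa(U\setminus S)$. In particular,
\begin{equation}\label{eq:sub}
\max\{\kappa(S\cap S'),\,\kappa(S\cup S')\}\le\kappa(S)+\kappa(S').
\end{equation}
All of this also holds for the functions $\hat g$ and $\hat\kappa$ built from $\hat f$.

\begin{proposition}\label{pr:sep}
Fix $C\subseteq N$ and $0<\delta\le1/5$. Let $U$ contain $C$, and contain each other player independently with probability $\delta$. Then $\E_U\,\kappa(C)\le3\delta B(C)$.
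\end{proposition}

\begin{proof}
Put $q=1-\delta$. The set $R_t\cap Y$ is distributed as $R_{qt}\setminus C$ and is independent of $R_t\cap C$. By Proposition~\ref{pr:dec}$(ii)$, $\beta_C(t,qt)\le\beta_C(qt,qt)/q$. Hence
\[
\E_U\,g(C)=\int_0^1\beta_C(t,qt)\,dt\le\frac1q\int_0^1\beta_C(qt,qt)\,dt\le\frac{B(C)}{q^2}.
\]
Finally, $\kappa(C)=g(C)-B(C)$ and $q^{-2}-1\le3\delta$.
\end{proof}

The bound does not depend on the number of players. It lets us reduce group selection to a submodular problem over blocks of players. The blocks are defined by pairwise minimum cuts, in the spirit of Gomory and Hu (1961).

\begin{theorem}\label{th:main}
For every $\eps\in(0,1)$, the fraction $1-1/e-\eps$ can be attained on monotone concave games and on monotone convex games in time $(48k^2/\eps)^k\,\poly(n/\eps)$.
\end{theorem}

\begin{proof}
Put
\[
\delta=\frac{\eps}{48k^2},\qquad \eta=\frac{\eps\omega}{2k^2},\qquad \xi=\frac{\eps}{32k^2n}.
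\]
Compute $\hat A$ and $\hat f$, and repeat the following trial $\lceil6\delta^{-k}\rceil$ times.
\begin{enumerate}[1.]
\item Place each player in $U$ independently with probability $\delta$.
\item Call $S\subseteq U$ \emph{cheap} if $\hat\kappa(S)\le\eta$. Call two candidates equivalent if every cheap set contains both or neither. A \emph{block} is an equivalence class $K$ with $|K|\le k$ and $\hat\kappa(K)\le k\eta$.
\item Use $(F3)$ to maximize $\hat A+\hat g$ approximately over the unions of blocks with at most $k$ players. Call the result $C$.
\end{enumerate}
To test whether $i$ and $j$ are equivalent, we minimize $\hat\kappa$ over the sets that contain $i$ and avoid $j$. By $(F1)$, a trial takes polynomial time.

With probability at least $\delta^k$ we have $C^*\subseteq U$. Given this, Proposition~\ref{pr:sep} and Markov's inequality show that $\kappa(C^*)\le6\delta\,\opt\le\eta/2$ with probability at least $1/2$. Since $|\hat\kappa-\kappa|\le4\xi\le\eta/2$, the set $C^*$ is then cheap. With probability at least $1-e^{-3}$ this happens in some trial. Consider such a trial.

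Every cheap set is a union of classes. Let $K$ be a class contained in $C^*$. For each $j\in C^*\setminus K$, some cheap set separates $j$ from $K$, and by symmetry we may choose it to contain $K$. Thus $K$ is the intersection of $C^*$ with at most $k-1$ other cheap sets, and \eqref{eq:sub} gives $\hat\kappa(K)\le k\eta$. It follows that $C^*$ is a union of blocks, so it is feasible in step~3.

The group $C$ is a union of at most $k$ blocks, so $\hat\kappa(C)\le k^2\eta\le\eps\,\opt/2$. By \eqref{eq:cut} and $\hat\kappa\ge0$,
\[
\hat\phi^g(C)\ge(1-1/e)\bigl(\hat A(C^*)+\hat g(C^*)\bigr)-\frac{\eps}{2}\,\opt\ge(1-1/e)\,\hat\phi^g(C^*)-\frac{\eps}{2}\,\opt .
\]
The returned group has at least this estimated value. Passing from $\hat\phi^g$ to $\phi^g$ loses at most $2\xi\le\eps\,\opt/2$.
\end{proof}

A better constant costs as much as exhaustive search, up to a constant in the exponent. The proof is in the Appendix.

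\begin{theorem}\label{th:lower1}
For every $\eps\in(0,1/e]$ there is $k_0$ such that, if $k\ge k_0$ and $n\ge k^6$, every algorithm attaining the fraction $1-1/e+\eps$ on monotone concave games makes at least $n^{\eps k/3}$ evaluations in the worst case. The same holds for monotone convex games.
\end{theorem}

\section{Cost of a weaker guarantee}\label{sec:trade}

We now determine how much time is saved by accepting a ratio $\rho$. The term $A$ can be handled greedily. If the greedy group is poor, most of the optimum lies in $B$, and we show that it can then be found within a shortlist of players. Throughout this section $\xi=10^{-5}n^{-3}$. For $0<T\le1$ let
\[
\phi^g_T(C)=\int_0^T\beta_C(1,t)\,dt .
\]
The integrand is nonnegative and nonincreasing, so $T\phi^g(C)\le\phi^g_T(C)\le\phi^g(C)$.

Let $G$ be the result of $k$ greedy steps on $\hat A$, and put $a=\hat A(G)+2k\xi$.

\begin{lemma}\label{le:greedy}
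The following hold.
\begin{enumerate}[$(i)$]
\item $1/(2n)\le a\le\phi^g(G)+3k\xi$. Moreover, $A(i\mid G)\le a/k$ for all $i$, and $A(C)\le\frac{e}{e-1}\,a$ whenever $|C|\le k$.
\item $\E\,v\bigl(R\cap S\mid G\cup(R\setminus S)\bigr)\le a|S|/k$ for all $S\subseteq N$.
\item $\int_0^T\E\,v(G\cup K\mid R_t\setminus K)\,dt\le\phi^g_T(K)+a$ for all $K\subseteq N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Some player has $1/n\le\phi^g(i)\le2A(i)$, which gives the lower bound on $a$. The upper bound follows from $A\le\phi^g$. The greedy gains do not increase, so $\hat A(i\mid G)\le\hat A(G)/k$. Together with $(F2)$, this proves $(i)$. For $(ii)$, apply Proposition~\ref{pr:dec}$(iii)$ to the monotone concave game $v(\cdot\mid G)$, in which $A(i)$ becomes $A(i\mid G)$. For $(iii)$, use $v(G\cup K\mid R_t\setminus K)\le v(K\mid R_t\setminus K)+v(G\mid R_t)$ and $A(G)\le a$.
\end{proof}

We will combine $(ii)$ with the following inequality, valid for all sets $R,S,X$:
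\begin{equation}\label{eq:split}
v\bigl(R\cap S\mid X\cup(R\setminus S)\bigr)\le v(G\mid X)+v\bigl(R\cap S\mid G\cup(R\setminus S)\bigr).
\end{equation}
It follows from $v(S'\mid X')\le v(G\mid X')+v(S'\mid G\cup X')$ by shrinking the conditioning sets.

Shortlists are obtained by charging a price for each player. This is a standard Lagrangian device, used for instance for unbalanced cuts by Hayrapetyan \emph{et al.} (2005).

\begin{lemma}\label{le:price}
Let $F,\hat F$ be functions on the subsets of $U$, with $\hat F$ supermodular, $\hat F(\emptyset)=0$ and $|\hat F-F|\le\xi$. Suppose that $F(S)\le W+\nu|S|$ for all $S$, and let $\mu>\nu\ge0$. If $P$ maximizes $\hat F(S)-\mu|S|$, then
\[
(\mu-\nu)|P|\le W+\xi,\qquad F(P\cap C)\ge F(C)-\mu|C|-2\xi\quad\text{for all }C\subseteq U .
\]
\end{lemma}

\begin{proof}
Write $J(S)=\hat F(S)-\mu|S|$. The first claim follows from $J(P)\ge J(\emptyset)=0$. For the second, supermodularity gives $J(P\cap C)\ge J(C)+J(P)-J(P\cup C)\ge J(C)$.
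\end{proof}

Such a set $P$ can be computed by $(F1)$. Searching it exhaustively already gives a constant ratio.

\begin{proposition}\label{pr:four}
Ratio $4$ can be achieved on monotone concave games in time $2^{O(k)}\poly(n)$.
\end{proposition}

\begin{proof}
In each trial, draw a uniformly random set $U\subseteq N$, and let $P\subseteq U$ maximize $\hat B(S)-\mu|S|$ with $\mu=(a+\omega/20)/k$. If $|P|\le520k$, generate all subsets of $P$ of size at most $k$. Generate $G$ as well.

Condition on $C^*\subseteq U$, which has probability at least $2^{-k}$. By \eqref{eq:split} with $X=R\setminus U$ and Lemma~\ref{le:greedy}$(ii)$, we have $B(S)\le W+a|S|/k$ for $S\subseteq U$, where $W=\E_R\,v(G\mid R\setminus U)$. The set $R_t\setminus U$ is distributed as $R_{t/2}\setminus C^*$. Lemma~\ref{le:greedy}$(iii)$ therefore gives $\E\,W\le2(\opt+a)\le6\,\opt$.

So $W\le12\,\opt$ with conditional probability at least $1/2$. In that case Lemma~\ref{le:price} gives $|P|\le520k$ and
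\[
\opt=A(C^*)+B(C^*)\le\frac{e}{e-1}\,a+B(P\cap C^*)+a+\frac{\opt}{20}+2\xi .
\]
Thus $0.95\,\opt\le3.59\max\{\phi^g(G),\phi^g(P\cap C^*)\}+10k\xi$, and one of these two generated groups is worth at least $0.26\,\opt$. The final choice loses at most $2\xi$. Hence $6\cdot2^k$ trials suffice.
\end{proof}

Two steps in this proof take time exponential in $k$: keeping all of $C^*$ among the candidates, and searching the shortlist. For a large ratio we only require that no member of $C^*$ arrives very early, and we replace the search by a ranking.

Fix $T\le1/2$, and let $(X_t)$ be an independent copy of the arrival process $(R_t)$. For a given outcome of $X$, define
\[
B^X(S)=\int_0^T\E_R\,v\bigl(R_{t/3}\cap S\mid X_t\cup(R_{t/3}\setminus S)\bigr)\,dt,
\qquad
\sigma_i=\frac13\int_0^Tt\,v(i\mid X_t)\,dt,
\]
and $\sigma(S)=\sum_{i\in S}\sigma_i$. The random variable inside $B^X(S)$ equals $v(X_t\cup R_{t/3})-v(X_t\cup(R_{t/3}\setminus S))$, which is monotone and supermodular in $S$. We say that $X$ \emph{misses} $K$ if $X_T\cap K=\emptyset$.

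\begin{lemma}\label{le:X}
Put $W^X=\int_0^Tv(G\mid X_t)\,dt$.
\begin{enumerate}[$(i)$]
\item For every outcome of $X$ and all $S,K\subseteq N$,
\[
B^X(S)\le3\phi^g_T(S),\qquad B^X(S)\le W^X+\frac{3a|S|}{k},\qquad B^X(S)\ge B^X(K)-\sigma(K\setminus S).
\]
\item Fix $K\subseteq P\subseteq N$ with $|K|\le k$. Conditionally on $X$ missing $K$,
\[
\E\,B^X(K)\ge\frac34\phi^g_T(K)-5a,\qquad
\E\,W^X\le\phi^g_T(K)+a,\qquad
\E\,\sigma(P\setminus K)\le\frac13\Bigl(\phi^g_T(K)+a+\frac{a|P|}{k}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The integrand of $B^X(S)$ is at most $\beta_S(1,t/3)$, which gives the first bound. The second follows from \eqref{eq:split} and Lemma~\ref{le:greedy}$(ii)$. For the third, note that $B^X(S)\ge B^X(K\cap S)$ and that
\[
v\bigl(X_t\cup(R_{t/3}\setminus(K\cap S))\bigr)-v\bigl(X_t\cup(R_{t/3}\setminus K)\bigr)\le\sum_{i\in R_{t/3}\cap(K\setminus S)}v(i\mid X_t).
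\]
Take expectations over $R$ and integrate.

$(ii)$ Under the conditioning, $X_t$ is distributed as $R_t\setminus K$ for $t\le T$. The set $D_t=X_t\cup(R_{t/3}\setminus K)$ avoids $K$ and contains each other player independently with probability at most $4t/3$. Moreover,
\[
v(R_{t/3}\cap K\mid D_t)=v(K\mid D_t)-v(K\mid X_t\cup R_{t/3})\ge v(K\mid D_t)-v(K\mid R_{t/3}).
\]
Hence $\E\,B^X(K)\ge\int_0^T\beta_K(1,4t/3)\,dt-3A(K)\ge\frac34\phi^g_T(K)-5a$.

Next, put $H=G\cup K$ and $w(t)=\E\,v(H\mid X_t)$. By Lemma~\ref{le:greedy}$(iii)$, $\int_0^Tw(t)\,dt\le\phi^g_T(K)+a$, which gives the bound on $\E\,W^X$. For the last bound, write
\[
v(i\mid X_t)=v(i\mid X_t\cup H)+\bigl[v(H\mid X_t)-v(H\mid X_t\cup i)\bigr].
\]
The first term has expectation at most $\E\,v(i\mid R_t\cup G)$. It therefore contributes at most $A(i\mid G)\le a/k$ to $3\,\E\,\sigma_i$. The bracket is nonnegative, and the sum of its expectations over all $i\notin K$ is at most
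\[
\sum_{i\notin K}\E\bigl[v(H\mid X_t\setminus i)-v(H\mid X_t\cup i)\bigr]=-w'(t).
\]
Integration by parts gives $\int_0^T-t\,w'(t)\,dt\le\int_0^Tw(t)\,dt$, and the bound follows.
\end{proof}

\begin{theorem}\label{th:trade}
For every $\rho\ge4$, which may depend on $n$ and $k$, ratio $\rho$ can be achieved on monotone concave games and on monotone convex games in time $2^{O(k/\rho)}\poly(n)$. The implied constants are absolute.
\end{theorem}

\begin{proof}
For $\rho<400$ use Proposition~\ref{pr:four}. For $\rho>400k$ use the algorithm for ratio $400k$. We may thus assume $400\le\rho\le400k$, and we put $T=200/\rho$. The algorithm generates $G$, and one further group $C$ in each of the following trials.
\begin{enumerate}[1.]
\item Draw $X$, and let $P\subseteq N$ maximize $\hat B^X(S)-19a|S|/k$.
\item Draw an independent copy $X'$, and let $\sigma_i$ be the scores defined by $X'$. Let $C$ consist of the $\min\{k,|P|\}$ members of $P$ with the largest $\hat\sigma_i$.
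\end{enumerate}
Let $y=\phi^g_T(C^*)\ge T\,\opt$. It suffices to generate a group worth at least $y/180-3k\xi$. Indeed, $y/180\ge\frac{10}{9}\,\opt/\rho$, the final choice loses at most $2\xi$, and $5k\xi\le1/(3600kn)\le\opt/(9\rho)$. If $a\ge y/180$, then $G$ is such a group. Assume from now on that $a<y/180$.

First fix the outcome of step~1, and put $K=P\cap C^*$. Since $|C|\ge|K|$ and $C$ has the largest estimated scores in $P$, we have $\sigma(K\setminus C)\le\sigma(C\setminus K)+2k\xi$. By Lemma~\ref{le:X}$(i)$,
\[
3\phi^g(C)\ge B^{X'}(C)\ge B^{X'}(K)-\sigma(P\setminus K)-2k\xi .
\]
By Lemma~\ref{le:X}$(ii)$, the expectation of $\phi^g(C)$, given that $X'$ misses $K$, is therefore at least
\[
V=\frac5{36}\,\phi^g_T(K)-\frac{16}{9}\,a-\frac{a|P|}{9k}-k\xi .
\]

Now consider step~1, conditionally on $X$ missing $C^*$. By Lemma~\ref{le:X}$(i)$, we may apply Lemma~\ref{le:price} with $W=W^X$, $\nu=3a/k$ and $\mu=19a/k$. It gives
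\[
3\phi^g_T(K)\ge B^X(K)\ge B^X(C^*)-19a-2\xi,\qquad 16\,a|P|/k\le W^X+\xi .
\]
Taking expectations with Lemma~\ref{le:X}$(ii)$, applied to $C^*$, we obtain
\[
\E\,\phi^g_T(K)\ge\frac y4-8a-\xi,\qquad \frac ak\,\E|P|\le\frac{y+a+\xi}{16}.
\]
Since $a\ge1/(2n)\ge20k\xi$, it follows that
\[
\E\,V\ge\frac y{36}-2.9a-2k\xi\ge\frac y{36}-3a\ge\frac y{90}.
\]

Each of the two conditioning events has probability at least $(1-T)^k\ge e^{-2Tk}$. Applying Jensen's inequality at both steps, we get, without any conditioning,
\[
\E\,\bigl(\phi^g(C)-y/180\bigr)^+\ge e^{-4Tk}\,y/180 .
\]
As $\phi^g(C)\le\opt\le y/T$, a trial yields $\phi^g(C)>y/180$ with probability at least $Te^{-4Tk}/180$. Since $T\ge1/(2k)$, one of $O(k\,e^{800k/\rho})$ trials succeeds with probability at least $0.9$.
\end{proof}

The exponent has the right order, as we prove in the Appendix.

\begin{theorem}\label{th:lower2}
Let $\rho\ge1$, $k\ge40\rho$ and $n\ge2k$. Every algorithm with ratio $\rho$ on monotone concave games makes at least $\frac12\exp\bigl(\frac16\lfloor k/(40\rho)\rfloor\bigr)$ evaluations in the worst case. The same holds for monotone convex games.
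\end{theorem}

\begin{corollary}
On monotone concave or convex games, ratio $4+k/\log n$ can be achieved in polynomial time. For $n\ge2k$, every algorithm making $\poly(n)$ evaluations has ratio $\Omega(1+k/\log n)$.
\end{corollary}

\section{Application: Selecting a seed group in diffusion networks}\label{sec:app}

In a diffusion game the players are the nodes of a directed network, and $v(S)$ is the expected number of nodes eventually activated by the seed set $S$. We consider the linear threshold model, which is one of the motivating cases of Flores \emph{et al.} (2014), and the independent cascade model.

In both models, $v(S)$ is the expected number of nodes reachable from $S$ along a random set of \emph{live} arcs (Kempe, Kleinberg and Tardos, 2003). In the linear threshold model each node keeps at most one incoming arc, chosen according to the influence weights. In the independent cascade model each arc is live independently with a given probability. The network is now part of the input.

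\begin{corollary}\label{co:diff}
For linear threshold and independent cascade networks, the fraction $1-1/e-\eps$ can be attained in time $(48k^2/\eps)^k\poly(n/\eps)$, and every ratio $\rho\ge4$ in time $2^{O(k/\rho)}\poly(n)$. In particular, ratio $O(n/\log n)$ is achievable in polynomial time for every $k$.
\end{corollary}

\begin{proof}
For fixed live arcs, the fraction of nodes reachable from $S$ is a monotone concave game in which $N$ is worth $1$. Evaluate each sample of each estimate on independently drawn live arcs. The samples keep their expectation, range, monotonicity and sub- or supermodularity. The proofs of Theorems~\ref{th:main} and~\ref{th:trade} then apply unchanged.
\end{proof}

Theorems~\ref{th:lower1} and~\ref{th:lower2} do not constrain an algorithm that reads the network. For independent cascades we prove conditional substitutes. Let $\Gamma_z$ be the set of nodes from which $z$ is reachable along live arcs, including $z$ itself. From \eqref{eq:int} we get the formula of Becker \emph{et al.} (2020, Lemma~4):
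\begin{equation}\label{eq:rr}
\phi^g(C)=\sum_{z\in N}\E\,\frac{\mathbf 1[\Gamma_z\cap C\ne\emptyset]}{1+|\Gamma_z\setminus C|}.
\end{equation}
We start from one known theorem and one standard conjecture.
\begin{enumerate}[($H1$)]
\item Assume randomized Gap-ETH. For every $\eps>0$ and every function $F$, no algorithm running in time $F(k)L^{o(k)}$ on set systems of size $L$ finds $k$ sets that cover a fraction $1-1/e+\eps$ of the elements, even if some $k$ sets cover all of them (Manurangsi, 2019, Corollary~2).
\item For a symmetric stochastic matrix $(p_{xy})$ on a set $V$ of $m$ vertices, write $p(X,X')=\sum_{x\in X,\,y\in X'}p_{xy}$. The Small Set Expansion Hypothesis (Raghavendra and Steurer, 2010), in the equivalent form of Raghavendra, Steurer and Tulsiani (2012), reads as follows. For all $\eta>0$ and $L\ge1$ there is $\delta\in(0,1/2]$ such that it is NP-hard to distinguish between two cases: $(a)$ some $S$ with $|S|=\delta m$ has $p(S,V\setminus S)\le\eta|S|$; $(b)$ every $X$ with $\delta m/L\le|X|\le L\delta m$ has $p(X,X)\le\eta|X|$.
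\end{enumerate}
Manurangsi (2017) used $(H2)$ to obtain a gap of $n^{1-\eps}$ for biclique problems. Here the random live arcs amplify the gap.

\begin{theorem}\label{th:ic}
Fix $\eps>0$, and consider independent cascade networks.
\begin{enumerate}[$(i)$]
\item Under randomized Gap-ETH, the fraction $1-1/e+\eps$ cannot be attained in time $F(k)n^{o(k)}$ for any function $F$.
\item Under the Small Set Expansion Hypothesis, it is NP-hard to approximate $\opt$ within a factor $n^{1-\eps}$, with $k$ part of the input.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Take $\ell\ge k$ sets over $u$ elements, such that some $k$ of the sets cover everything. Put $\gamma=\eps/6$ and $M=\lceil(\ell+2)/\gamma\rceil$. Create a node for each set. For each element $x$, create $M$ sources and $M^2$ sinks. Each sink of $x$ receives arcs of probability one from the sources of $x$ and from the sets containing $x$. By \eqref{eq:rr}, a cover shows that $\opt\ge uM/(1+\gamma)$.

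Given $|C|\le k$, let $u'$ be the number of elements $x$ such that $C$ contains a source of $x$ or a set containing $x$. Replacing sources by sets, we obtain at most $k$ sets that cover these elements. In \eqref{eq:rr}, the nodes of $C$ contribute at most $k$ in total, and the only other nodes that contribute are sinks of these $u'$ elements. Hence
\[
\phi^g(C)\le k+\frac{u'M^2}{M-k}\le M\Bigl(\gamma u+\frac{u'}{1-\gamma}\Bigr).
\]
So $\phi^g(C)\ge\alpha\,\opt$ implies $u'/u\ge\alpha-3\gamma=\alpha-\eps/2$, and the claim follows from $(H1)$.

$(ii)$ Fix a large integer $d$, and apply $(H2)$ with $L=d+1$ and $\eta=1/(2d+2)$. We may assume that $m$ is large. Draw a uniform vertex $y$, and then a tuple $\tau\in V^d$ of independent vertices with law $p(y,\cdot)$. Let $w_\tau$ be the probability of $\tau$, and let $w(X)$ be the probability that the tuple meets $X$.

In case $(a)$, $w(S)\le\delta+d\eta\delta\le2\delta$. In case $(b)$ we claim that $w(X)\ge d\delta/12$ whenever $|X|\ge\delta m/3$. By monotonicity we may assume $|X|\le\delta m$. The set $X'=\{y:p(y,X)>1/d\}$ has at most $d|X|$ members. Applying $(b)$ to $X\cup X'$ gives $p(X',X)\le|X|/2$. For $y\notin X'$, the tuple meets $X$ with probability $1-(1-p(y,X))^d\ge d\,p(y,X)/2$. Thus $w(X)\ge d|X|/(4m)$, which proves the claim.

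Put $M=m^{2d}$ and $\Lambda=\lceil24\ln m/\delta\rceil$. The network has one hub, $M$ copies of each vertex, and $2\Lambda$ relays for each tuple, so $n=\Theta(m^{2d+1})$. There are arcs of probability one from the hub to all other nodes, and from each copy of $x$ to the relays of all tuples containing $x$. Each relay of $\tau$ has an arc of probability $w_\tau/2$ to the hub. Set $k=n-\delta mM$.

The set $\Gamma=\Gamma_{\rm hub}$ consists of the hub, the relays whose arc to the hub is live, and all copies of the vertices in their tuples. We have $\Gamma_z\supseteq\Gamma$ for every node $z$, and $\Gamma_z=\Gamma\cup z$ for every copy $z$. The probability that $\Gamma$ contains no copy of a vertex of $X$ is the product of $(1-w_\tau/2)^{2\Lambda}$ over the tuples meeting $X$. It lies between $e^{-2\Lambda w(X)}$ and $e^{-\Lambda w(X)}$.

In case $(a)$, let $C$ contain all nodes except the copies of $S$. Then
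\[
\phi^g(C)\ge(1-\delta)mM\,e^{-4\Lambda\delta}=\Omega(n\,m^{-96}).
\]
In case $(b)$, a feasible group $C$ omits at least $\delta mM$ nodes, of which all but $o(M)$ are copies. The set $X$ of vertices with at least $\delta M/2$ omitted copies therefore has $|X|\ge\delta m/3$. Hence $|\Gamma\setminus C|\ge\delta M/2$, except with probability at most $e^{-\Lambda d\delta/12}\le1/M$. This gives $\phi^g(C)=O(n\,m^{-2d})$. The gap between the two cases is $\Omega(m^{2d-96})$, which exceeds $n^{1-\eps}$ when $d$ is large enough.
\end{proof}

\section{Conclusions}\label{sec:con}

We have studied the optimization problem for which the Shapley group value was proposed. On monotone concave or convex games accessed by evaluations, $1-1/e$ is the exact threshold for algorithms whose running time is a function of $k$ times a polynomial in $n$. For $n\ge2k$ and $\rho\ge4$, the cost of ratio $\rho$ is $2^{\Theta(k/\rho)}$, up to polynomial factors. Below the threshold, the difficulty thus comes from the size of the group and not from the size of the population.

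Some questions remain. For fixed ratios between $e/(e-1)$ and $4$, our bounds on the dependence on $k$ are $2^{\Omega(k)}$ and $2^{O(k\log k)}$, and we have not closed this gap. Our constants and sample sizes are large, so practical versions of the algorithms would need further work. We have not proved Theorem~\ref{th:ic} for linear threshold networks. Finally, the connectivity games that Flores \emph{et al.} (2014) use for terrorist networks are in general not monotone, and our results do not cover them.

\section*{Appendix}

We prove the two lower bounds. By duality it suffices to treat concave games. In each proof we give a reference game $v_0$ and games $v_Z$ indexed by a random set $Z$ of $k$ players, all monotone and concave. They satisfy $\Pr_Z[v_Z(S)\ne v_0(S)]\le\pi$ for every fixed $S$.

Consider an algorithm that makes at most $Q$ evaluations, and fix its random choices. On $v_0$ it evaluates certain coalitions and returns a group $C$, none of which depend on $Z$. By monotonicity we may take $|C|=k$. Except with probability $Q\pi$, it receives the same answers on $v_Z$ and returns the same group. Suppose that every fixed $C$ meets the required guarantee in $v_Z$ with probability at most $\pi'$. Averaging over the random choices then gives
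\begin{equation}\label{eq:yao}
Q\pi+\pi'\ge2/3 .
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:lower1}.}
We adapt the idea of Nemhauser and Wolsey (1978). Let $Z$ be a uniform $k$-subset of $N$, and put $r=\lfloor\eps k\rfloor$, $q=1-1/(k-r)$ and $s=k^2$. Define $\psi(x)=q^x$ for $0\le x\le r$, and $\psi(x)=q^r(k-x)/(k-r)$ for $r\le x\le k$. The decrements of $\psi$ are nonnegative and nonincreasing. Also $\psi(k)=0$, and $\psi(x)\le q^x$ by Bernoulli's inequality. Let
\[
v_0(S)=1-q^{\min\{|S|,s\}},\qquad
v_Z(S)=\min\bigl\{1-\psi(|S\cap Z|)\,q^{|S\setminus Z|},\ 1-q^s\bigr\}.
\]
The increments of $1-\psi(x)q^y$ are $(\psi(x)-\psi(x+1))q^y$ and $(1-q)\psi(x)q^y$. Both are nonnegative and nonincreasing in $x$ and $y$. Truncation preserves monotonicity and concavity, so $v_Z$ is monotone and concave, as is $v_0$.

We have $v_Z(S)\ge v_0(S)$, with equality unless $|S|<s$ and $|S\cap Z|>r$. That event has probability at most $\binom{k}{r+1}(s/n)^{r+1}\le(k^3/n)^{r+1}$. Since $n\ge k^6$, we may take $\pi=n^{-\eps k/2}$.

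Put $n'=n-k+1$. For any $k$-set $C$, the size of $R\setminus C$ is uniform on $\{0,\dots,n'-1\}$. By \eqref{eq:int} and $q^s\le e^{-k}$,
\[
n'\phi^g(Z;N,v_Z)=\sum_{j<s}(q^j-q^s)\ge k-r-1,\qquad
n'\phi^g(C;N,v_0)\le\sum_{j<k}q^j=(k-r)(1-q^k).
\]
Since $v_Z\ge v_0$,
\[
n'\phi^g(C;N,v_Z)\le n'\phi^g(C;N,v_0)+n'\,\E_R\bigl[v_Z(R\cup C)-v_0(R\cup C)\bigr].
\]
The difference in brackets is at most $1$, and it vanishes unless $|R\setminus C|<s$. So the last term has mean at most $s\pi$ over $Z$, and it exceeds $1$ with probability at most $s\pi$. When it is at most $1$, the fraction attained by $C$ is at most
\[
\frac{(k-r)(1-q^k)+1}{k-r-1}.
\]
As $k\to\infty$, this tends to $1-e^{-1/(1-\eps)}\le1-\frac1e+\frac{\eps}{e(1-\eps)}<1-\frac1e+\eps$. For large $k$ we may thus take $\pi'=s\pi$, and \eqref{eq:yao} gives $Q\ge\frac23n^{\eps k/2}-k^2\ge n^{\eps k/3}$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:lower2}.}
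We use functions of the type studied by Svitkina and Fleischer (2011). Fix a set $N_0$ of $2k$ players, and make all other players null. Let $Z$ be a uniform $k$-subset of $N_0$, and put $m=\lfloor k/(40\rho)\rfloor\ge1$. For $S\subseteq N_0$ let
\[
v_0(S)=\min\{|S|,4m\},\qquad
v_Z(S)=\min\bigl\{|S\cap Z|+\min\{|S\setminus Z|,3m\},\ 4m\bigr\}.
\]
These games are monotone and concave. They differ at $S$ only if $|S|>3m$ and $|S\cap Z|<m$. Apply Hoeffding's inequality for sampling without replacement to a fixed subset of $S$ of size $3m$. It shows that we may take $\pi=e^{-m/6}$.

Always $v_Z(R\cup Z)=4m$ and $v_Z(R\setminus Z)\le3m$, so $\opt\ge m$ in $v_Z$. A fixed $k$-set $C$ omits at least $k$ players of $N_0$. By the same inequality, $d=|Z\setminus C|\ge k/4$ except with probability $e^{-k/8}\le e^{-5}$. We have $v_Z(R\setminus C)\ge\min\{|R\cap(Z\setminus C)|,4m\}$, and $|R\cap(Z\setminus C)|$ is uniform on $\{0,\dots,d\}$. If $d\ge k/4$, it follows that
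\[
\phi^g(C;N,v_Z)\le\frac1{d+1}\sum_{j<4m}(4m-j)=\frac{2m(4m+1)}{d+1}<\frac{40m^2}{k}\le\frac m\rho .
\]
So we may take $\pi'=e^{-5}$, and \eqref{eq:yao} gives $Q\ge\frac12e^{m/6}$. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, W., Bilmes, J. (2018). Greed is still good: maximizing monotone submodular+supermodular functions. arXiv:1801.07413.
\item Becker, R., D'Angelo, G., Gilbert, H. (2020). Maximizing influence-based group Shapley centrality. arXiv:2003.07966.
\item Cai, L., Chan, S.M., Chan, S.O. (2006). Random separation: a new method for solving fixed-cardinality optimization problems. \emph{Proc. IWPEC}.
\item Chen, W., Teng, S.-H. (2017). Interplay between social influence and network centrality: a comparative study on Shapley centrality and single-node-influence centrality. \emph{Proc. WWW}.
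\item Derks, J., Tijs, S. (2000). On merge properties of the Shapley value. \emph{Int. Game Theory Rev.} 2, 249--257.
\item Flores, R., Molina, E., Tejada, J. (2014). The Shapley group value. arXiv:1412.5429. See also: Evaluating groups with the generalized Shapley value, \emph{4OR}, doi:10.1007/s10288-018-0380-8.
\item Gomory, R.E., Hu, T.C. (1961). Multi-terminal network flows. \emph{J. SIAM} 9, 551--570.
\item Hayrapetyan, A., Kempe, D., P\'al, M., Svitkina, Z. (2005). Unbalanced graph cuts. \emph{Proc. ESA}.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Kempe, D., Kleinberg, J., Tardos, \'E. (2003). Maximizing the spread of influence through a social network. \emph{Proc. KDD}.
\item K\k{e}pczy\'nski, P., Skibski, O. (2025). Sequential elimination and union Shapley value for group assessment in coalitional games. arXiv:2505.21122.
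\item Manurangsi, P. (2017). Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. arXiv:1705.03581.
\item Manurangsi, P. (2019). Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. arXiv:1910.11850.
\item Marichal, J.-L., Kojadinovic, I., Fujimoto, K. (2007). Axiomatic characterizations of generalized values. \emph{Discrete Appl. Math.} 155, 26--43.
\item Narayanam, R., Narahari, Y. (2011). A Shapley value-based approach to discover influential nodes in social networks. \emph{IEEE Trans. Autom. Sci. Eng.} 8, 130--147.
\item Nemhauser, G.L., Wolsey, L.A. (1978). Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.} 3, 177--188.
\item Nemhauser, G.L., Wolsey, L.A., Fisher, M.L. (1978). An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.} 14, 265--294.
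\item Owen, G. (1972). Multilinear extensions of games. \emph{Management Sci.} 18, 64--79.
\item Raghavendra, P., Steurer, D. (2010). Graph expansion and the unique games conjecture. \emph{Proc. STOC}.
\item Raghavendra, P., Steurer, D., Tulsiani, M. (2012). Reductions between expansion problems. \emph{Proc. CCC}.
\item Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{J. Combin. Theory Ser. B} 80, 346--355.
\item Shapley, L.S. (1953). A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, 307--317.
\item Sviridenko, M. (2004). A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Oper. Res. Lett.} 32, 41--43.
\item Svitkina, Z., Fleischer, L. (2011). Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.} 40, 1715--1737.
\end{list}}

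\end{document}
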